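# Decentralized Multi-agent Multi-armed Bandit with Heterogeneous Rewards on the Worst Random Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a decentralized multi-armed bandit problem with $M$ clients, $K$ arms and heterogeneous rewards, in which the communication graph is redrawn independently at every step. Each client collects its own reward, and the system is compared with the best common arm. Xu and Klabjan analyzed this regret for two particular graph laws. We ask how bad a law on connected graphs can be, and whether it can be worse than every fixed connected graph. For fixed $K$, we show that the minimax regret under the worst law has exact order $\sqrt{T/M}+\min\{\sqrt T,M^{1/4}\}$. The dependence on $K$ is determined up to a factor $\sqrt{\ln K}$. The term $M^{1/4}$ falls to $O(\ln M)$ if either the graph is fixed or the rewards are homogeneous, and it rises to $M^{1/2}$ for arbitrary sequences of connected graphs. One algorithm attains the upper bound for all laws, without knowing the law or the horizon, and both bounds extend to graphs that may be disconnected. The main tool is a covering theorem for the metric of expected communication times.

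## 1 Introduction

In a multi-armed bandit (MAB) problem, a player repeatedly pulls one of $K$ arms and observes only that arm's reward. The minimax regret over $T$ steps is of order $\sqrt{KT}$. When $M$ clients play in parallel and pool their observations, the regret per client can fall to $\sqrt{KT/M}$. In decentralized MAB, clients talk only to their neighbors in a graph, and the cost of this restriction is a *network term* added to the pooled rate.

For homogeneous rewards on a fixed graph, early network terms depended on the spectral gap (Martínez-Rubio et al., 2019). Barnea et al. (2025) showed that the dependence on the graph can be removed, because a client in a connected graph hears from at least $t$ others in $t$ steps, until it has heard from everyone.

For heterogeneous rewards, two criteria are in use. The first values a pull by the average of that arm's means over all clients (Zhu et al., 2021; Liu et al., 2025; Qiu et al., 2026). Every client must then learn about the whole population, and a fixed path already has a network term of order $M$. The second values a pull by the reward that the client actually receives, and compares the total with the best common arm. This is the regret defined by Xu and Klabjan (2023a). It also appears in federated online optimization (Patel et al., 2023). Under this criterion a group of clients may act on its own best arm, so distant clients need not be consulted.

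Xu and Klabjan (2023a) let the graphs be i.i.d., either dense Erdős–Rényi (E-R) graphs or uniformly random connected graphs. Later work treats E-R subgraphs of a base graph (Liu et al., 2025) and heavy-tailed random graphs (Wang and Xu, 2025). Each of these fixes a family of laws. To our knowledge, the following question has not been considered.

> Suppose we know only that the graphs are i.i.d. and connected. How large can the regret be? Is a random connected graph always as good as the worst fixed one?

We answer this question. Randomness of the graph and heterogeneity of the rewards each cost at most $O(\ln M)$ on their own. Together they cost $\Theta(M^{1/4})$ under the worst law, for a fixed number of arms. That law is a star whose center is drawn from half of the clients. The other half cannot hear from one another until a center repeats, which takes about $\sqrt M$ steps.

The main work is to show that no law is worse. We prove that, for every i.i.d. law on connected graphs, the clients split into $O(\sqrt M)$ groups within which a message travels in expected time $O(\sqrt M)$. We then give an election rule that finds adequate groups without knowing the law, and a bandit algorithm that tolerates changing groups and lost messages. No logarithm of $M$ or $T$ is lost.

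Section 2 states the problem and the algorithms. Section 3 presents the results. The Appendix discusses the origin of the techniques and contains all proofs.

## 2 Problem Formulation and Methodologies

### 2.1 Problem Formulation

The clients form the set $V=\{1,\dots,M\}$, with $M\ge2$, and there are $K\ge2$ arms. The reward $r_i^m(t)\in[0,1]$ of arm $i$ at client $m$ has a time-invariant law with mean $\mu_i^m$. All rewards are independent. Write $\mu^m=(\mu_i^m)_i$ and $\mu_i=\frac1M\sum_m\mu_i^m$, and let $i^*$ maximize $\mu_i$. Rewards are *homogeneous* if their laws do not depend on $m$.

At step $t$, client $m$ pulls an arm $a_m^t$ and observes its reward. The environment then supplies an undirected graph $G_t$, and neighbors exchange messages simultaneously. Thus information moves one hop per step. Messages may have any size. Clients know $M$, $K$, their labels and the time, and they have private coins. The graphs are independent of the rewards and the coins. Following Xu and Klabjan (2023a), the regret is

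$$R_T=T\mu_{i^*}-\frac1M\sum_{t=1}^T\sum_{m=1}^M\mu^m_{a_m^t}.$$

A *window* is a set of consecutive steps. We say that $u$ *reaches* $v$ in a window, and write $u\to v$, if $v$ holds at its end a message that $u$ held at its start and that everyone forwards. Such forwarding is called *flooding*. Every client reaches itself. Let $\tau(u,v)$ be the least $n\ge0$ such that $u\to v$ in steps $1,\dots,n$. For i.i.d. graphs, put

$$d(u,v)=E\,\tau(u,v).$$

A graph law has *cut probability at least* $\rho\in(0,1]$ if, for every nonempty $S\subsetneq V$, the graph has an edge leaving $S$ with probability at least $\rho$. The case $\rho=1$ is exactly that of laws on connected graphs. Retaining each edge of a connected base graph with probability $p$ gives cut probability at least $p$.

### 2.2 Algorithms

Time is divided into stages $j=0,1,\dots$. Stage $j$ consists of four windows of $n_j=2^j$ steps, used in turn for *sampling*, *election*, *report* and *reply*. Clients learn alone before a stage $j_0$, and in groups from that stage on. A number $g_j\in(0,1]$ bounds the expected number of groups per client, with $g_j=1$ for $j\le j_0$.

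#### 2.2.1 Group Formation

Let $j_0$ be the least index with $n_{j_0}\ge A\sqrt M/\rho$, where $A$ is the absolute constant

$$A=21616\,\max_{k\ge0}\,(2k+4)^3(3/4)^{k/2}.$$

We make no attempt to optimize constants.

**Algorithm 1: Election in stage $j=j_0+k$.** Set $h=2k+4$ and $s=3^k$.

If $s\ge M$, every client chooses client 1 as its leader, and $g_j=1/M$. Otherwise set

$$g_j=\min\{1,4h/s\},\qquad w=\lceil s/\rho\rceil,\qquad D=\lceil4\sqrt{Mw/\rho}\,\rceil,\qquad b=1544\,hD,$$

and run $h$ consecutive attempts of the following form.

1. Each client becomes a candidate independently with probability $\min\{1,4/s\}$.
2. Candidates flood their labels for $w$ steps. The *nominee* of $m$ is the candidate of smallest label that reaches $m$, if there is one.
3. There follow $h$ test windows of $b$ steps. In each, the candidates flood a fresh signal. Client $m$ *accepts* its nominee if the nominee's signal arrives in every test.

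The leader of $m$ is the first nominee that it accepts. If it accepts none, it has no leader.

The nomination window is deliberately short. A long one would let a client hear from many candidates through rare edges that will not recur in time.

#### 2.2.2 Main Algorithm

Put $\gamma_j=\sqrt{g_j\ln K/(Kn_j)}$. Throughout stage $j$, client $m$ draws its arms independently from a distribution $p_j^m$, with $p_0^m$ uniform. From the sampling window it computes the scores

$$Z_j^m(i)=\frac{2}{\gamma_jn_j}\sum_{t}\ln\Big(1+\frac{\gamma_j}{2}\,\frac{r_i^m(t)\mathbf 1\{a_m^t=i\}}{p_j^m(i)}\Big).$$

For a nonempty set $S$ of clients, let $z=\frac1{|S|}\sum_{m\in S}Z_j^m$ and define

$$q_j^S(i)=\frac{\gamma_{j+1}}{\lambda-z(i)},$$

where $\lambda>\max_iz(i)$ is the unique number making $q_j^S$ a probability distribution.

**Algorithm 2: Elect-and-Pool, stage $j$.** If $j<j_0$, client $m$ sets $p_{j+1}^m=q_j^{\{m\}}$. If $j\ge j_0$, the clients proceed as follows.

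1. *Election.* They run Algorithm 1.
2. *Report.* Each client with a leader floods its label, its leader's label and its scores.
3. *Reply.* Let $S_\ell$ be the set of clients whose reports name $\ell$ and have reached $\ell$. If $S_\ell\neq\emptyset$, client $\ell$ floods $(S_\ell,q_j^{S_\ell})$.
4. *Update.* If $m$ receives a reply with $m\in S_\ell$, it sets $p_{j+1}^m=q_j^{S_\ell}$. Otherwise we say that $m$ *fails*, and it sets $p_{j+1}^m=p_{j_0}^m$.

The sets $S_\ell$ are disjoint. A failing client returns to the distribution that it learned alone.

## 3 Regret Analyses

### 3.1 Model Assumptions

Our main setting is $s_1$ in Table 1. The other four isolate the source of its cost. The last column gives the worst-case term added to $\sqrt{T/M}$, for fixed $K$, large $M$ and long horizons.

**Table 1: Settings**

| | Graphs | Rewards | Network term |
|---|---|---|---|
| $s_1$ | i.i.d., cut probability at least $\rho$ | heterogeneous | $\Theta(M^{1/4}\rho^{-1/2})$ |
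| $s_2$ | any sequence of connected graphs | homogeneous | $O(\ln M)$ |
| $s_3$ | one known connected graph | heterogeneous | $O(\ln M)$ |
| $s_4$ | i.i.d., each edge has probability at least $c$ | heterogeneous | $O(c^{-1/2})$ |
| $s_5$ | any sequence of connected graphs | heterogeneous | $\Theta(M^{1/2})$ |

In $s_1$ the clients know $\rho$, and in $s_4$ they know $c$. In $s_2$ and $s_5$ the sequence is chosen in advance. Below, $C$ denotes an absolute constant.

### 3.2 Regret Analyses

We begin with a statement about the graphs alone. In $s_1$ the function $d$ is a metric (Lemma 1).

**Theorem 1.**

(i) *In $s_1$, for every integer $D\ge\sqrt{2M}/\rho$, the set $V$ is covered by at most $\max\{1,2M/(\rho D)\}$ balls of $d$-radius $96D$.*

(ii) *There is a law in $s_1$ under which $\lfloor M/2\rfloor$ clients are pairwise at distance at least $3\sqrt M/(8\rho)$.*

*Proof Sketch.* For each client, take the ball around it of uniformly random radius in $[0,D]$, and a random edge leaving that ball. The outer endpoint equals any given client with probability at most $1/D$. If there were many distant clients, two of these endpoint distributions would overlap. Their samples would then collide, and a collision carries a message from one client to the other. Part (ii) uses the random star. Full proofs of all theorems are in Appendix B. ∎

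For $\rho=1$, the count $O(M/D)$ is that of a fixed path. Above the scale $\sqrt M$, random connected graphs therefore cluster as well as fixed ones. Below it, they need not cluster at all.

**Theorem 2.** *In $s_1$, for every graph law, all reward distributions and every $T\ge1$, Algorithm 2 satisfies*

$$E[R_T]\le C\sqrt{K\ln K}\left(\sqrt{\frac TM}+\sqrt{\min\Big\{T,\frac{\sqrt M}{\rho}\Big\}}\right).$$

*Proof Sketch.* Theorem 1 implies that a client heard from in a short window is likely to be close in $d$. Hence Algorithm 1 produces few groups and few failures. We track the regret together with the inverse probability of pulling $i^*$. Both quantities add over clients, so the estimate survives a change of groups. Stage $j$ costs $O(\sqrt{K\ln K\,g_jn_j})$, and these costs decrease geometrically during the elections. ∎

**Theorem 3.** *Let $K\le\min\{T,\sqrt M/(2\rho)\}$. There is a law in $s_1$ such that every policy, even one that knows the law and $T$, has a Bernoulli instance with*

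$$E[R_T]\ge\frac{\sqrt K}{180}\left(\sqrt{\frac TM}+\sqrt{\min\Big\{T,\frac{\sqrt M}{\rho}\Big\}}\right).$$

*Proof Sketch.* Use the random star, and make the rewards of all possible centers uninformative. Until a center repeats, each remaining client faces a single-player problem. ∎

**Theorem 4.** *There are policies with $E[R_T]\le C\sqrt{K\ln K}\,(\sqrt{T/M}+x)$, where*

- *$x=\ln M$ in $s_2$ and $s_3$;*
- *$x=c^{-1/2}$ in $s_4$;*
- *$x=\sqrt{\min\{T,M\}}$ in $s_5$.*

*In $s_5$, if $K\le\min\{T,M/2\}$, every policy has an instance with $E[R_T]\ge\frac{\sqrt K}{180}(\sqrt{T/M}+\sqrt{\min\{T,M\}})$.*

*Proof Sketch.* The upper bounds use the same update with simpler choices of groups. For the lower bound, the center of the star cycles through half of the clients. ∎

**Remark (When collaboration pays).** Fix $K$ and take $\rho=1$. Under the worst law, communication improves the regret by at most a constant factor for $T\le\sqrt M$, although every graph has diameter two. The pooled rate is reached at $T\asymp M^{3/2}$. On a fixed connected graph it is reached by $T\asymp M\ln^2M$, and on the worst connected sequence only at $T\asymp M^2$.

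**Remark (The regret criterion).** If all clients share an optimal arm, $R_T$ is the average of their ordinary individual regrets. Our lower-bound instances are of this kind, so Theorems 2 and 3 also determine that regret on this class.

The global-mean regret $\bar R_T=\frac1M\sum_{t,m}(\mu_{i^*}-\mu_{a_m^t})$ behaves differently. On a fixed path, give the left half zero rewards, and give the right half reward one on a random arm and zero elsewhere. The leftmost quarter learns nothing for $\lfloor M/4\rfloor$ steps, so $E[\bar R_T]=\Omega(M)$ for $T\ge M$. The linear lower bound for disconnected graphs in Xu and Klabjan (2023b) also values pulls by their global means. For $R_T$, clients that never communicate already achieve $O(\sqrt{KT\ln K})$.

**Remark (Comparison with previous work).** The gap-independent bound of Xu and Klabjan (2023a) has order $\sqrt T\ln T$, is conditional on a good event, and contains an additive term of at least $2K^2M$. Both of their graph models lie in $s_4$ with $c=1/2$. For their E-R graphs this is part of the hypothesis. For uniform connected graphs, adding a given edge is an injection from the connected graphs without it to those with it, so every edge has probability at least $1/2$. (The value $2\log M/(M-1)$ quoted there is too small for large $M$.) Theorem 4 thus gives $O(\sqrt{K\ln K}(1+\sqrt{T/M}))$ in both models, with no conditioning.

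For homogeneous rewards on a fixed graph, Barnea et al. (2025) obtain $O(\sqrt{KT\ln T/M}+K\ln T)$. Our results for $s_2$ and $s_3$ keep this freedom from the diameter when the graph varies or when the rewards differ. Theorem 3 shows that a polynomial network term is unavoidable when both happen. The bounds of Liu et al. (2025) concern $\bar R_T$ and use short messages, so they are not directly comparable.

### 3.3 Other Performance Measures

**Communication cost.** A message contains at most $M$ reports or $M$ replies, hence $O(MK)$ numbers. Raw rewards are never sent. We claim nothing under a tighter bandwidth limit.

**Prior knowledge.** Algorithm 2 uses neither $T$ nor the graph law. For connected graphs, its only network parameter is $M$.

## 4 Conclusions and Future Work

We determined the worst-case cost of i.i.d. communication graphs for heterogeneous clients that collect their own rewards. The bounds match up to constants in $M$, $T$ and $\rho$, and the exponent $1/4$ lies strictly between those for fixed and for arbitrary connected networks.

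Three questions remain. Our bounds differ by $\sqrt{\ln K}$, and the lower bound assumes $K\le\min\{T,\sqrt M/(2\rho)\}$. We have not studied instance-dependent rates. Finally, the worst law uses a vertex of large degree and the rule of one hop per step, and we do not know the exact answer under a degree bound.

## Appendix A: Additional Background Work

Flooding in a sequence of connected graphs finishes within $M-1$ steps (see Kuhn et al., 2010). Clementi et al. (2011) bound flooding times in random dynamic graphs under density and independence conditions. Stars with a moving center are a known obstacle for random walks (Avin et al., 2008) and for decentralized optimization (Kovalev et al., 2021; Yarmoshik and Klimenko, 2026). Our lower-bound networks are versions of that construction. Averaging over the radius of a ball is the region-growing idea of Leighton and Rao (1999).

Partitioning bandit agents around centers is due to Bar-On and Mansour (2019). The distribution $q_j^S$ is inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), which Simchi-Levi and Xu (2022) use with doubling stages. Controlling regret jointly with inverse probabilities follows Agarwal et al. (2014). The scores are the logarithmically smoothed estimator of Sakhi et al. (2024), in the spirit of Catoni (2012). Lemma 4 combines these known ingredients. The new steps are the covering theorem, the election built on it, and the treatment of changing groups and failures.

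## Appendix B: Proof of results in Section 3.2

### B.1 Lemmas and Propositions

Up to and including Proposition 3, we work in $s_1$.

**Lemma 1.**

(i) *The set of clients that reach $u$ in a window has the same law as the set reached from $u$. In particular, $\tau(u,v)$ and $\tau(v,u)$ have the same law.*

(ii) *The size of the set reached from $u$ in $n$ steps stochastically dominates $\min\{M,1+\mathrm{Bin}(n,\rho)\}$. Also $d(u,v)\le(M-1)/\rho$.*

(iii) *Let $\sigma$ be an integrable stopping time for the graphs and independent coins. Let $z$ be a client determined at time $\sigma$, with $u\to z$ in steps $1,\dots,\sigma$. Then $d(u,v)\le E\sigma+E\,d(z,v)$. Consequently $d$ is a metric.*

(iv) *For $n\ge1$, we have $P(\tau(u,v)>n)\le d(u,v)/n$ and $d(u,v)\le n/P(\tau(u,v)\le n)$.*

*Proof.* Since edges are undirected, $v\to u$ in a window exactly when $u\to v$ in the reversed window. Reversal preserves the law, which gives (i).

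While the reached set is not $V$, the next graph is independent of it and has an edge leaving it with probability at least $\rho$. This gives (ii).

The graphs after $\sigma$ form a fresh i.i.d. sequence, which gives the inequality in (iii). Taking $\sigma=\tau(u,z)$ for a fixed $z$ gives the triangle inequality.

The first claim in (iv) is Markov's inequality. For the second, split time into independent windows of length $n$, and wait for one in which $u\to v$. ∎

**Lemma 2.** *Let $D\ge1$, and let $y$ satisfy $\max_xd(x,y)>D$. From one graph $G$ and independent coins, one can select, with probability exactly $\rho$, an oriented edge $(z,x)$ of $G$ with $d(z,y)\le D$. Moreover, if $\nu_y(x)$ is the probability that the selected edge ends at $x$, then*

$$\sum_x\nu_y(x)=\rho,\qquad\max_x\nu_y(x)\le\frac1D.$$

*Proof.* Draw $r$ uniformly from $[0,D]$. The ball $B=\{z:d(z,y)\le r\}$ is nonempty and is not $V$. Given $r$, the graph has an edge leaving $B$ with some probability $\rho_r\ge\rho$. When it does, take the first such edge in a fixed order, orient it outward, and keep it with probability $\rho/\rho_r$. The total selection probability is $\rho$.

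Fix $x$, and let $d^-$ be the minimum of $d(z,y)$ over $x$ and its neighbors $z$ in $G$. Lemma 1(iii) with $\sigma=1$ gives $d(x,y)\le1+E\,d^-$. If the selected edge ends at $x$, then $d^-\le r<d(x,y)$. Since $r$ is independent of $G$ and $d^-\le d(x,y)$,

$$\nu_y(x)\le\frac{E[d(x,y)-d^-]}{D}\le\frac1D.\qquad∎$$

**Lemma 3.** *Let $D$ be a positive integer, and let $y,y'$ satisfy the hypothesis of Lemma 2. If $\xi=D^2\langle\nu_y,\nu_{y'}\rangle\ge1$, then $d(y,y')\le96D$.*

*Proof.* Make independent selections for $y$ in steps $2D+1,\dots,3D$, and for $y'$ in steps $3D+1,\dots,4D$. Let $W$ count the pairs of steps, one from each range, whose selected edges end at the same client. Then $EW=\xi$. Splitting $EW^2$ according to which steps coincide gives

$$EW^2\le\xi+\xi^2+D^3\sum_x\big(\nu_y(x)^2\nu_{y'}(x)+\nu_y(x)\nu_{y'}(x)^2\big)\le\xi^2+3\xi.$$

Thus $P(W>0)\ge(EW)^2/EW^2\ge\xi/(\xi+3)\ge1/4$.

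On this event, take the first such pair of edges, $(z,x)$ and $(z',x)$. Then $z\to z'$ through $x$ in steps $2D+1,\dots,4D$. Condition on these steps and the coins. By Lemma 1(iv), $y\to z$ in steps $1,\dots,2D$ with probability at least $1/2$. Independently, $z'\to y'$ in steps $4D+1,\dots,6D$ with probability at least $1/2$. Hence $P(\tau(y,y')\le6D)\ge1/16$, and Lemma 1(iv) finishes the proof. ∎

**Proposition 1.** *For every integer $D\ge\sqrt{2M}/\rho$, at most $\max\{1,2M/(\rho D)\}$ balls of radius $96D$ cover $V$.*

*Proof.* If some client is within distance $D$ of everyone, one ball suffices. Otherwise Lemma 2 applies to every client. Let $Y$ be a maximal set such that $D^2\langle\nu_y,\nu_{y'}\rangle<1$ for all distinct $y,y'\in Y$. By maximality and Lemma 3, the balls of radius $96D$ around $Y$ cover $V$.

By Cauchy–Schwarz and Lemma 2,

$$\frac{\rho^2|Y|^2}{M}\le\Big\|\sum_{y\in Y}\nu_y\Big\|_2^2\le\frac{\rho|Y|}{D}+\frac{|Y|^2}{D^2}.$$

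The last term is at most half of the left side, because $D^2\ge2M/\rho^2$. Therefore $|Y|\le2M/(\rho D)$. ∎

The next result says that a client heard from in a short window is usually close, however it was chosen.

**Proposition 2.** *Fix a client $m$. Let $X\in V\cup\{\bot\}$ be a function of a window of $w$ graphs and independent coins, such that $X\to m$ in that window whenever $X\ne\bot$. For every integer $D\ge\sqrt{2M}/\rho$,*

$$P\big(X\ne\bot,\ d(X,m)>193D\big)\le\frac{2Mw}{\rho D^2}.$$

*Proof.* If $D>2M/\rho$, the event is empty by Lemma 1(ii). Otherwise Proposition 1 partitions $V$ into at most $2M/(\rho D)$ cells of diameter at most $192D$.

Consider a cell $Q$ with $P(X\in Q)\ge w/D$. Split time into windows of length $w$. Apply the rule defining $X$ to each window read backward, with fresh coins. This gives i.i.d. copies $X_1,X_2,\dots$ of $X$, with $m\to X_k$ in window $k$ whenever $X_k\neq\bot$. The stopping time $\sigma=w\min\{k:X_k\in Q\}$ has mean at most $D$. By Lemma 1(iii), every $x\in Q$ has $d(m,x)\le D+192D$.

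The event in question therefore requires $X$ to lie in a cell of probability less than $w/D$. Summing over the cells proves the bound. ∎

We now allow other election rules in Algorithm 2. A *schedule* consists of $j_0$, numbers $g_j\in(0,1]$ with $g_j=1$ for $j\le j_0$, and a rule for choosing leaders that uses only the graphs and separate election coins. It is *admissible* if, in every stage $j=j_0+k$ with $k\ge0$:

- the expected number of distinct leaders is at most $g_jM$;
- each client fails with probability at most $4^{-k}/8$.

**Proposition 3.** *Algorithm 1 fits in the election window and defines an admissible schedule.*

*Proof.* Note that $4^{-k}/8=2^{1-h}$. The definition of $A$ gives

$$n_j\ge21616\,h^3\sqrt{Ms}/\rho.\tag{1}$$

Suppose first that $s\ge M$. There is one leader. By (1), the report and reply windows each contain $h$ disjoint windows of length $\lceil2M/\rho\rceil$. By Lemma 1(ii) and (iv), each of these delivers a given message to a given client with probability at least $1/2$. The failure probability is at most $2\cdot2^{-h}$.

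Now suppose that $s<M$. From $s/\rho\le w\le2s/\rho$ we get

$$w\le4\sqrt{Ms}/\rho\le D\le7\sqrt{Ms}/\rho.$$

The attempts take $h(w+hb)\le2h^2b\le n_j$ steps, by (1). In particular $hb\le n_j$. Every leader was a candidate, so the expected number of leaders is at most $\min\{M,4hM/s\}=g_jM$.

Fix $m$. An attempt can end without acceptance in three ways.

- *There is no nominee.* This is impossible if $s\le4$. Otherwise, by Lemma 1(i) and (ii), its probability is at most $(1-4/s)^M+(1-4\rho/s)^w\le2e^{-4}<1/8$.
- *The nominee is farther than $193D$ from $m$.* By Proposition 2, this has probability at most $2Mw/(\rho D^2)\le1/8$.
- *A nominee within distance $193D$ misses a test.* By Lemma 1(iv), this has probability at most $h\cdot193D/b=1/8$.

The attempts are independent, so $m$ has no leader with probability at most $2^{-h}$.

Finally, condition on the nominee $x$ of one attempt, and let $\alpha=P(\tau(x,m)\le b)=P(\tau(m,x)\le b)$. The nominee is accepted with probability $\alpha^h$. The report and reply windows are disjoint from the tests, and each contains $h$ disjoint windows of length $b$. So the probability that $x$ is accepted, but $m\not\to x$ in the report window or $x\not\to m$ in the reply window, is at most

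$$2\alpha^h(1-\alpha)^h\le2\cdot4^{-h}.$$

Summing over attempts, $m$ fails with probability at most $2^{-h}+2h4^{-h}\le2^{1-h}$. ∎

We turn to the rewards.

**Lemma 4.** *Fix a stage $j$, an arm $i$ and a nonempty set $S$. Conditionally on the history before the stage, $q=q_j^S$ satisfies*

$$E\sum_{m\in S}\Big(\mu_i^m-\langle q,\mu^m\rangle+\frac{\gamma_{j+1}}{q(i)}\Big)\le|S|K\gamma_{j+1}+\frac{2\ln K}{\gamma_jn_j}+\frac{\gamma_j}{4}\sum_{m\in S}\frac1{p_j^m(i)}.$$

*Proof.* For every arm $a$ we have $z(a)+\gamma_{j+1}/q(a)=\lambda$. Averaging under $q$ gives $\lambda=\langle q,z\rangle+K\gamma_{j+1}$. The sum inside the expectation therefore equals

$$|S|K\gamma_{j+1}+\Big\langle q,\sum_{m\in S}(Z_j^m-\mu^m)\Big\rangle+\sum_{m\in S}\big(\mu_i^m-Z_j^m(i)\big).\tag{2}$$

Put $\eta=\gamma_j/2$. For a client $m$ and an arm $a$, the variable $Y=r_a^m(t)\mathbf 1\{a_m^t=a\}/p_j^m(a)$ satisfies $EY=\mu_a^m$ and $EY^2\le1/p_j^m(a)$.

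Since $E(1+\eta Y)\le e^{\eta\mu_a^m}$, independence over steps and clients gives

$$E\exp\Big(\eta n_j\sum_{m\in S}\big(Z_j^m(a)-\mu_a^m\big)\Big)\le1.$$

The middle term of (2) is at most the largest coordinate of $\sum_{m\in S}(Z_j^m-\mu^m)$. By Jensen's inequality, its expectation is at most $\ln K/(\eta n_j)$.

For the last term, $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ gives $EZ_j^m(i)\ge\mu_i^m-\eta/(2p_j^m(i))$. ∎

The proof also shows that $q(i)\ge\gamma_{j+1}/(\max_az(a)+K\gamma_{j+1})$. By induction on $j$, all scores and inverse probabilities in a given stage are bounded, so the expectations below are finite. Write

$$c_j=\sqrt{K\ln K\,g_jn_j},\qquad C_J=\sum_{j\le J}c_j.$$

**Proposition 4.** *Consider any graph process independent of the rewards and coins, and an admissible schedule. If step $T$ lies in stage $J$, then $n_J\le T$ and $E[R_T]\le36\,C_J$.*

*Proof.* Stage $J$ begins at step $4n_J-3\ge n_J$, which gives the first claim. Define

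$$x_j=\frac{n_j}{M}\sum_mE\big[\mu_{i^*}^m-\langle p_j^m,\mu^m\rangle\big],\qquad u_j=\frac{n_j\gamma_j}{M}\sum_mE\frac1{p_j^m(i^*)}.$$

A complete stage contributes $4x_j$ to $E[R_T]$. We have $u_j\ge0$, whereas $x_j$ may be negative. Since $c_0>1$,

$$x_0+u_0\le1+c_0\le2c_0.\tag{3}$$

*Stages before $j_0$.* Apply Lemma 4 to each singleton, average, and multiply by $n_{j+1}=2n_j$. The identities $n_jK\gamma_j=c_j=g_j\ln K/\gamma_j$ give

$$x_{j+1}+u_{j+1}\le c_{j+1}+4c_j+\tfrac12u_j\qquad(j<j_0).\tag{4}$$

Inequalities (3) and (4) also hold for a single client, with its own best arm in place of $i^*$. In that version every $x_j$ is nonnegative. Summing them yields

$$n_{j_0}\,E\big[\max_i\mu_i^m-\langle p_{j_0}^m,\mu^m\rangle\big]\le6C_{j_0}\quad\text{for every }m.\tag{5}$$

*Stages $j=j_0+k$.* Put

$$\phi^m(p)=\mu_{i^*}^m-\langle p,\mu^m\rangle+\frac{\gamma_{j+1}}{p(i^*)},\qquad\psi^m=\max_i\mu_i^m-\langle p_{j_0}^m,\mu^m\rangle+\frac{\gamma_{j_0}}{p_{j_0}^m(i^*)}\ge0.$$

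Since $\gamma_{j+1}\le\gamma_{j_0}$,

$$\phi^m(p_{j_0}^m)\le\psi^m+\big(\mu_{i^*}^m-\max_i\mu_i^m\big).$$

The bracket is at most $0$, and it is at most $\phi^m(q)$ for every distribution $q$. We use the first bound for a failing client that lies in no $S_\ell$. We use the second for a failing client whose report did arrive. Every other client plays its group's distribution. Thus

$$\sum_m\phi^m(p_{j+1}^m)\le\sum_\ell\sum_{m\in S_\ell}\phi^m(q_j^{S_\ell})+\sum_{m\text{ fails}}\psi^m.\tag{6}$$

The sets $S_\ell$ and the failures depend only on the graphs and election coins. Conditioning on these, together with the history before the stage, leaves the law of the sampling data unchanged. So Lemma 4 applies to each nonempty $S_\ell$. These sets are disjoint, and their expected number is at most $g_jM$.

The variable $\psi^m$ depends only on the rewards and arm draws of $m$ before stage $j_0$. It is therefore independent of the failures. By (5),

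$$\frac{n_{j_0}}M\sum_mE\psi^m\le6C_{j_0}+u_{j_0}.$$

Take expectations in (6) and multiply by $n_{j+1}/M=2^{k+1}n_{j_0}/M$. The failure bound $4^{-k}/8$ gives

$$x_{j+1}+u_{j+1}\le c_{j+1}+4c_j+\tfrac12u_j+2^{-k-2}\,(6C_{j_0}+u_{j_0}).\tag{7}$$

*Summation.* Let $\theta\in(0,1]$ be the fraction of stage $J$ that is played. Add (3), (4) and (7) up to index $J$, multiplying the last inequality by $\theta$. All right sides are nonnegative, so

$$\sum_{j<J}x_j+\theta x_J+\sum_{j<J}u_j\le6C_J+\tfrac12\sum_{j<J}u_j+\mathbf 1\{J>j_0\}\big(3C_{j_0}+\tfrac12u_{j_0}\big).$$

The $u$-terms on the left absorb those on the right. Hence

$$E[R_T]=4\Big(\sum_{j<J}x_j+\theta x_J\Big)\le36\,C_J.\qquad∎$$

For the lower bounds, fix a set $H$ of $\lceil M/2\rceil$ clients, called *hubs*. The *random star* is the following law. With probability $\rho$, the graph is a star on $V$ whose center is uniform in $H$. Otherwise it is empty. Its cut probability is $\rho$.

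**Lemma 5.** *Suppose that each of $G_1,\dots,G_n$ is empty or is a star centered in $H$, and that no center repeats. Then no non-hub reaches another non-hub in these steps. Under the random star, no center repeats with probability at least $3/4$ whenever $n\le\sqrt M/(2\rho)$.*

*Proof.* We show by induction that the set reached from a non-hub $u$ consists only of $u$ and past centers. Every edge of the next graph contains its center, which lies outside this set. So only that center can be added.

The probability of a repeat is at most $\binom n2\rho^2/|H|\le n^2\rho^2/M\le1/4$. ∎

We use one published result.

**Lemma 6** (Auer et al., 2002, proof of Theorem 5.1). *Let $n\ge K\ge2$ and $\Delta=\frac14\sqrt{K/n}$. Let a uniformly random arm $I$ have Bernoulli rewards of mean $\frac12+\Delta$, and let all other arms have Bernoulli rewards of mean $\frac12$. Every randomized single-player policy satisfies*

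$$\Delta\,E\,\#\{t\le n:a_t\ne I\}\ge\frac{\sqrt{Kn}}{20}.$$

### B.2 Proof of Theorems

**Proof of Theorem 1.** Part (i) is Proposition 1. For (ii), use the random star with $n=\lfloor\sqrt M/(2\rho)\rfloor$. By Lemma 5, distinct non-hubs satisfy $P(\tau(u,v)>n)\ge3/4$. Hence $d(u,v)\ge\frac34(n+1)\ge3\sqrt M/(8\rho)$. ∎

**Proof of Theorem 2.** By Propositions 3 and 4, it suffices to bound $\sum_{j:n_j\le T}\sqrt{g_jn_j}$. There are three kinds of stages.

- Stages $j\le j_0$ contribute at most $4\sqrt{\min\{T,n_{j_0}\}}$.
- Stages $j=j_0+k$ with $k\ge1$ and $3^k<M$ occur only if $T>n_{j_0}$. They contribute at most
$$\sqrt{n_{j_0}}\sum_{k\ge1}\sqrt{4(2k+4)(2/3)^k}=O(\sqrt{n_{j_0}}).$$
- The remaining stages have $g_j=1/M$ and contribute at most $4\sqrt{T/M}$.

Since $n_{j_0}\le2A\sqrt M/\rho$, the theorem follows. ∎

**Proof of Theorem 3.** Use the random star, and set $n=\min\{T,\lfloor\sqrt M/(2\rho)\rfloor\}$. Then $n\ge K$ and $n\ge\frac14\min\{T,\sqrt M/\rho\}$.

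Give every hub Bernoulli$(1/2)$ rewards on all arms. Give every non-hub the instance of Lemma 6 for horizon $n$, with one common random arm $I$. Then $i^*=I$ and

$$R_T=\frac\Delta M\sum_{v\notin H}\#\{t\le T:a_v^t\ne I\}.$$

Condition on a graph sequence with no repeated center in the first $n$ steps. By Lemma 5, the actions of a non-hub $v$ in these steps are functions of its own observations and coins, and of the hubs' rewards and coins. The hubs' variables are independent of $I$ and of the rewards of $v$. Thus $v$ follows a randomized single-player policy, and Lemma 6 applies.

At least a third of the clients are non-hubs, and all terms of $R_T$ are nonnegative. Averaging over $I$, we obtain

$$E[R_T]\ge\frac13\cdot\frac34\cdot\frac{\sqrt{Kn}}{20}\ge\frac1{160}\sqrt{K\min\{T,\sqrt M/\rho\}}.$$

Next, give all clients the instance of Lemma 6 for horizon $MT$. One player can simulate the whole system with $MT$ pulls, so $E[R_T]\ge\frac1{20}\sqrt{KT/M}$.

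The worst-case regret is at least both quantities. Since $160+20=180$, the theorem follows. ∎

**Proof of Theorem 4.** In any sequence of connected graphs, a reached set other than $V$ grows at every step. The same holds when the sequence is read backward.

*Setting $s_2$.* Put $g_j=1/\min\{M,n_j\}$. All clients flood their scores in the report window, so each hears from at least $1/g_j$ clients. Client $m$ takes the set $S$ of the $1/g_j$ smallest labels that it heard, and sets $p_{j+1}^m=q_j^S$. This set is determined by the graphs.

Let $\mu$ be the common mean vector, and define

$$y_j=n_j\max_mE\Big[\mu_{i^*}-\langle p_j^m,\mu\rangle+\frac{\gamma_j}{p_j^m(i^*)}\Big].$$

By homogeneity, all summands on the left side of Lemma 4 are equal, and $\mu_{i^*}-\langle p,\mu\rangle\ge0$ for every $p$. Dividing that lemma by $|S|$ gives $y_{j+1}\le c_{j+1}+4c_j+y_j/2$. Also $y_0\le2c_0$. Hence $E[R_T]\le4\sum_{j\le J}y_j\le48\,C_J$. Finally, $\sqrt{g_jn_j}=1$ for $n_j\le M$, and $\sqrt{g_jn_j}=\sqrt{n_j/M}$ afterward.

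*Setting $s_3$.* Take $j_0=0$. In stage $j$, let the leaders be a maximal set of vertices at pairwise graph distance greater than $n_j$. Each client chooses a leader within distance $n_j$, so no client fails.

If there are at least two leaders, their balls of radius $\lfloor n_j/2\rfloor$ are disjoint, and each contains more than $n_j/2$ vertices. So $g_j=\min\{1,\max\{1/M,2/n_j\}\}$ is admissible. We have $\sqrt{g_jn_j}\le\sqrt2$ for $n_j\le2M$, and $\sqrt{g_jn_j}=\sqrt{n_j/M}$ afterward. Apply Proposition 4.

*Setting $s_4$.* Let $j_0$ be least with $n_{j_0}\ge4/c$. Everyone chooses client 1, and $g_j=1/M$ for $j>j_0$. Using only the direct edge to client 1, the failure probability in stage $j_0+k$ is at most $2e^{-4\cdot2^k}\le4^{-k}/8$. Apply Proposition 4.

*Setting $s_5$.* Use the same schedule, with $j_0$ least such that $n_{j_0}\ge M$. Flooding finishes in every report and reply window, so no client fails. Proposition 4 gives the upper bound.

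For the lower bound, use stars whose centers cycle through $H$. No center repeats in the first $n=\min\{T,\lceil M/2\rceil\}$ steps, and $n\ge K$. The proof of Theorem 3 gives an instance with regret at least

$$\frac{\sqrt{Kn}}{60}\ge\frac1{160}\sqrt{K\min\{T,M\}},$$

and another with regret at least $\frac1{20}\sqrt{KT/M}$. Combining the two as before completes the proof. ∎
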